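# Optimal Leaderboards for Model Diversity: A Square-Root Law for Battle Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose users choose noisily among $N$ AI models whose producers compete on a leaderboard. Users gain when different models succeed on different prompts, yet an arena examines only two models per prompt. Can any way of scoring such data guarantee a diverse market? We study this question when values lie in $[0,1]$, users follow the Bradley–Terry–Luce rule at temperature $\beta$, and producers choose from arbitrary menus of models and cannot abstain. The leaderboard sees the exact values of $k$ models on each prompt, but not the task behind the prompt. With $M=\min\{N,e^{1/\beta}\}$ large, we prove that the smallest price of anarchy over all scoring rules is
$$\Theta\left(\frac{M}{k^2}+\frac{\log M}{\log\log M}\right).$$
An explicit score built from Chebyshev polynomials attains this order. In the worst case, pairwise battles are therefore only a constant factor better than evaluating models in isolation, while battles of $\sqrt M$ models are within a constant factor of evaluating all of them. When all models are evaluated, the weighted winrate of Donahue and Raghavan is asymptotically optimal, including the leading constant. We also give bounds for leaderboards that see only votes or run finitely many battles.

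## 1 Introduction

A user with access to many AI models cares about whether she can find a good answer among them. Ten models that fail on the same prompts serve her much worse than ten equally accurate models that fail on different prompts. What producers build, however, depends on how they are scored.

Donahue and Raghavan [7] formalize this tension. They show that rewarding *winrate*, the probability of being picked, can push producers to homogenize. They propose *weighted winrate*, which multiplies this probability by the value of the answer. Their comparisons concern the best response of a single entrant and small changes by two incumbents. This leaves the design problem open. How much welfare can a leaderboard guarantee when all producers respond to one another, and which leaderboard guarantees the most?

The answer depends on the data. Diversity is a property of many models on the same prompt, while an arena such as Chatbot Arena [6] shows each prompt to two models. We treat the number of models per prompt as a design parameter and optimize over every possible scoring rule.

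**Contributions.** Section 2 presents the model. Values are bounded, producers have arbitrary menus and answer every task, and tasks are hidden from the leaderboard. Guarantees are worst-case over markets and are stated in terms of $M=\min\{N,e^{1/\beta}\}$.

In Section 4 we show that weighted winrate has price of anarchy $(1+o(1))\log M/\log\log M$, and that no leaderboard does asymptotically better.

Section 5 contains our main result: with exact ratings of $k$ models per prompt, the optimal price of anarchy has order $M/k^2+\log M/\log\log M$. The lower bound covers Elo, prizes by rank, and weighted winrate computed from small battles. Its first term binds even a central planner who has the same data.

Section 6 weakens the data further. With only $k$ pairwise votes per prompt, the optimum has order $M/(\beta k^2\log(k+1))$, provided $\beta\le1$ and $k^2\log(k+1)\le M$. With $n$ battles, bounded payments and approximate equilibria, $k^2$ is replaced by $k\min\{k,\log n\}$, up to an additive sampling error.

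## 2 Model

**Tasks and producers:** There are $N\ge2$ producers. We measure values in units of the temperature $\beta>0$, so they lie in $[0,L]$ with $L=1/\beta$. A *market* consists of a finite set of tasks, a probability distribution on it, and a nonempty finite *menu* of models for each producer. A model assigns a value in $[0,L]$ to every task. Each producer picks one model, and $v_t\in[0,L]^N$ lists the resulting values on task $t$. Menus may encode budgets, scaling laws or spillovers between tasks.

**Aggregation and consumer welfare:** Following [7], users choose by the Bradley–Terry–Luce (BTL) rule and receive the value of the chosen answer. Utility on a task and consumer welfare are
$$u(v)=\frac{\sum_i v_ie^{v_i}}{\sum_i e^{v_i}},\qquad W=\mathbb E_t\,u(v_t).$$
We write $\mathrm{OPT}$ for the largest welfare of any profile of models.

**Leaderboards:** A *battle of width $k$* draws a task and reveals the values of at most $k$ models on it. These models may be selected randomly and adaptively. The task is not revealed, so two battles cannot be matched up afterwards.

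**Definition 1 (Width).** A leaderboard has *width $k$* if each producer's payoff is a function of the joint distributions of $(v_{j,t})_{j\in S}$, for a random task $t$, over all sets $S$ of at most $k$ producers.

The function is arbitrary and may depend on $N$ and $\beta$. The definition includes the expected payoff of any procedure that runs any number of battles of width $k$. Weighted winrate pays $\mathbb E_t[v_{i,t}e^{v_{i,t}}/\sum_je^{v_{j,t}}]$ and has width $N$. Its version against one random opponent has width 2.

**Equilibrium:** An *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) is a distribution over profiles in which no producer gains more than $\varepsilon$ in expectation by switching to a fixed model. The case $\varepsilon=0$ includes all Nash equilibria and the limits of no-regret learning.

**Definition 2 (Price of anarchy).** The price of anarchy of a leaderboard is the supremum of $\mathrm{OPT}/\mathbb E W$ over markets with $\mathrm{OPT}>0$ and their CCEs. We write $\rho(k)$ for its infimum over leaderboards of width $k$.

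All our lower bounds on the price of anarchy already hold for pure Nash equilibria. Logarithms are natural, and we put
$$M=\min\{N,e^L\},\qquad \ell=\log M,\qquad \Lambda(M)=\min_{0<a\le1}\left(\frac1a+M^a\right).$$
Here $M$ is the effective size of the market: a task is served well once about one model in $M$ excels at it. We have $2\le\Lambda(M)\le M+1$, and $\Lambda(M)=(1+o(1))\,\ell/\log\ell$ as $M\to\infty$. For the upper estimate take $M^a=\ell/\log^2\ell$. For the lower estimate note that either $a\le(\log\ell)/\ell$ or $M^a\ge\ell$.

## 3 Related work

**Leaderboard incentives:** Our welfare function and weighted winrate come from [7]. Raman, Fang and Chen [15] characterize when equilibria under pairwise winrate display monoculture. Other work treats strategic post-training [5] and the submission of clones [11]. Our question is the best welfare guarantee that any score can obtain from given data.

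**Utility design:** Constant prices of anarchy are known for monotone submodular welfare [19], with optimal payoff rules for covering and related games [9, 14]. Yao et al. [21] obtain a bound of 2 for content creators facing logit users, whose choice noise counts toward their utility. Here noise is a mistake and welfare is not monotone, and Theorem 1 shows that no constant bound is possible. Our upper bounds use the smoothness framework [17]. The lower bound in Theorem 1 is a correlation gap in the sense of [1]. Roughgarden [16] derives mechanism-independent barriers by a different route, through complexity theory.

**Limited information:** Linial and Nisan [12] showed that intersections of $k\le\sqrt N$ out of $N$ sets determine the size of their union only up to a factor of order $N/k^2$. Their Chebyshev method is the source of our $k^2$; see also [3]. That result concerns estimating one union. We must construct incentives for a non-monotone objective and hide every producer's deviation at once. Downie, Gharesifard and Smith [8] study centralized submodular maximization from $k$-wise queries. Our finite-sample bounds borrow the tradeoff between degree and coefficient size used in [13, 18, 20].

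**Learning from votes:** Gölz, Haghtalab and Yang [10] show that selecting one alternative from one BTL vote per user loses a factor of order $1/\beta$. Our lower bound for votes uses their observation that rare large gaps can be disguised by more frequent small ones. Aiyer and Shao [2] ask how many repeated comparisons are needed to rank a fixed set of models.

## 4 Incentivizing diversity with full evaluations

We begin with a leaderboard that sees every model on every prompt. Proofs for this section are in Appendix A.

**Theorem 1.** *Weighted winrate has price of anarchy at most $1+\Lambda(M)$. Every leaderboard, of any width, has price of anarchy at least $(1-o(1))\Lambda(M)$ as $M\to\infty$.*

The unavoidable loss comes from the distraction effect identified in [7]. A crowd of mediocre answers, of value about $\log\ell$, can hide the few excellent answers of value $\ell$. Users would be much better off if the mediocre answers all fell on the same few tasks. A single producer who moves toward that arrangement changes nothing that the leaderboard can observe.

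## 5 Incentivizing diversity with small battles

We now state the main result. Proofs for this section are in Appendix B.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $N\ge2$, $\beta>0$ and $1\le k\le N$,*
$$\max\left\{\frac{M}{12k^2},\ c\,\Lambda(M)\right\}\ \le\ \rho(k)\ \le\ \frac{32M}{k^2}+80\,\Lambda(M).$$

Thus $\rho(1)$ and $\rho(2)$ both have order $M$. Width of order $\sqrt{M/\Lambda(M)}$ is necessary and sufficient to come within a constant factor of full evaluation. For accurate users, with $\beta\le1/\log N$, this width is of order $\sqrt{N\log\log N/\log N}$ for large $N$.

**What small battles miss:** Suppose each producer has an old model and a new one. A model either succeeds, with value $L$, or fails, with value 0. Successes are independent given the type of task.

| Type | Relative weight | Old success rate | New success rate |
|---|---|---|---|
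| Hard | $M$ | $0$ | $1/M$ |
| Medium | $8$ | $1/4$ | $0$ |
| Easy | $2$ | $1/2$ | $1$ |

Both models succeed on total weight 3. Both succeed jointly with an old rival on total weight 1. No pairwise statistic changes when one producer switches, so keeping the old models is an equilibrium of every pairwise leaderboard. Yet the old models all fail on the hard tasks, while the new models together give users expected utility at least $L/3$ there. The construction extends to every width.

**Lemma 1.** *For every $k\ge1$ there is a market, with two models per producer, in which one profile has $W\le(12k^2/M)\,\mathrm{OPT}$ and is a pure Nash equilibrium of every leaderboard of width $k$.*

**A score of optimal order:** Weighted winrate divides by the total strength of all answers, which a small battle does not reveal. However, $k-1$ sampled rivals give an unbiased estimate of any polynomial of degree $k-1$ in their average strength. We therefore replace division by the polynomial used in Chebyshev iteration [4].

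Let $T_d$ be the Chebyshev polynomial with $T_d(\cos\theta)=\cos d\theta$. The parameter $m$ below equals 1 except in Theorem 5.

**Lemma 2.** *Let $d,m\ge1$ be integers and let $1/(md^2)\le\delta\le1/m$. With $y=1-(1-x)^m$, define*
$$f(x)=\frac34\cdot\frac yx\cdot\frac{1-T_d(1-2y)/T_d(1+2m\delta)}{y+m\delta}.$$
*Then $f$ is a polynomial of degree at most $md-1$, and*
$$\frac1{4(x+\delta)}\le f(x)\le\frac1{x+\delta}\qquad(0\le x\le1).$$
*From $md-1$ independent $[0,1]$-valued samples of mean $x$, one can form an unbiased estimate of $f(x)$ of absolute value at most $md\,6^d/4$.*

**Definition 3 (Chebyshev score).** On a task with values $v$, let $\bar v_i=\min\{v_i,\ell\}$ and $w_i=e^{\bar v_i}/M$. Let $x_i$ be the average of $w_j$ over rivals $j\ne i$, and let $x_i(\theta)$ be the fraction of rivals with $v_j>\theta$. Producer $i$ receives the expectation over tasks of
$$r_i(v)=\frac1N\left(\bar v_i\,w_i\,f(x_i)+\int_\ell^{\max\{v_i,\ell\}}f(x_i(\theta))\,d\theta\right).$$

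The first term imitates weighted winrate on capped values. The second pays for each higher level of quality, and pays more when few rivals reach that level. By Lemma 2, both terms can be estimated without bias from model $i$ and $md-1$ rivals sampled with replacement. The score therefore has width $md$.

**Lemma 3.** *If in addition $\delta\ge1/M$, every $\varepsilon$-CCE under the Chebyshev score satisfies*
$$\mathbb EW\ge\frac{\mathrm{OPT}}{32M\delta+64\Lambda(M)}-\frac{N\varepsilon}2 .$$

**Impacts of coordination:** One might hope to escape Lemma 1 by steering producers toward a better equilibrium. The next result rules this out for anyone limited to the same data, even a planner who can test every profile and then dictate one.

**Theorem 3.** *Suppose $8k^2\le M$. There are $\lceil M\rceil$ markets with identically labeled menus such that each profile generates the same width-$k$ distributions in all of them. Every distribution over profiles has $\mathbb EW\le(51k^2/M)\,\mathrm{OPT}$ in at least one of these markets.*

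Whenever $M/k^2$ is the dominant term of Theorem 2, self-interested producers under the Chebyshev score thus match the best such planner's worst-case guarantee, up to a constant.

## 6 Incentivizing diversity with limited feedback

So far the leaderboard has had exact ratings and unlimited data. We relax these assumptions one at a time. Proofs are in Appendix C.

**Votes in place of ratings:** Donahue and Raghavan note that numerical values may be hard to elicit. A *$k$-vote battle* draws a hidden task and requests at most $k$ pairwise votes, possibly adaptively. Votes are independent, and $i$ beats $j$ with probability $\sigma(v_i-v_j)$, where $\sigma(z)=1/(1+e^{-z})$. A *$k$-vote leaderboard* pays arbitrary functions of the outcome distributions of such battles.

**Theorem 4.** *If $\beta\le1$ and $k^2\log(k+1)\le M$, the optimal price of anarchy of a $k$-vote leaderboard is, up to absolute constants,*
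$$\frac{M}{\beta\,k^2\log(k+1)}.$$

With one vote per prompt, ordinary pairwise winrate attains this order. For larger $k$, our score is a polynomial in a model's winrate on the individual prompt, and it does not need to know $\beta$. When $M/k^2$ dominates Theorem 2, giving up ratings costs a factor of order $1/(\beta\log(k+1))$.

**Finitely many battles:** The estimates in Lemma 2 can be exponentially large in $d$, so the full quadratic benefit of width takes a great deal of data. This cost is unavoidable.

**Theorem 5.** *Let $k\le N\le n$ and $d=\min\{k,\lceil\log n\rceil\}$. Consider leaderboards that run at most $n$ battles of width $k$, on independent tasks, and make payments in $[0,1]$.*

1. *If $400kd\le M$, some market with $\mathrm{OPT}\ge L/6$ has a profile with $W\le(1200kd/M)\,\mathrm{OPT}$ from which no producer gains more than $1/n$ by deviating, under any such leaderboard.*
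2. *For an absolute constant $c>0$, some such leaderboard guarantees, in every market and every $(1/n)$-CCE,*
$$\mathbb EW\ge\frac{c\cdot\mathrm{OPT}}{M/(kd)+\Lambda(M)}-4LN^{3/2}n^{-1/4}.$$

When $k$ is well above $\log n$, doubling the width reduces the term $M/(kd)$ about as much as squaring the number of battles.

## 7 Future directions

Our results show that battle size limits what any score can achieve in the worst case. We have not optimized the constants, and the bounds say little about markets with only a few producers.

The lower bounds use hidden tasks and restricted menus. A leaderboard that identifies tasks exactly can pool battles and obtain full width. Producers who can abstain on chosen tasks may also be easier to guide. It would be useful to know how much partial task labels or structured menus help.

Two gaps remain on the positive side. The Chebyshev score needs exact ratings and a known $\beta$, and we do not know the optimum for noisy ratings. Theorem 4 also leaves open the optimal order when $k^2\log(k+1)>M$.

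## A Proofs for Section 4

For $v,v^*\in[0,L]^N$, write $u=u(v)$, $u^*=u(v^*)$, $Z=\sum_ie^{v_i}$ and $Z^*=\sum_ie^{v_i^*}$. For a task-by-task score $r$, write $\mathrm{Dev}=\sum_ir_i(v_i^*,v_{-i})$.

**Lemma 4.**

1. *We have $u\ge\log(Z/N)$. Hence $u\ge\frac1N\sum_iv_i$ and $u\ge\max_iv_i-\log N$.*
2. *Capping all values at a common level does not increase $u$.*
3. *If each $v_i$ independently equals $h\ge\ell$ with probability $J/M$, and 0 otherwise, then $\mathbb Eu\ge hJ/(J+2)$.*

*Proof.* (1) The utility equals $\log Z$ minus the entropy of the choice probabilities $\pi_i=e^{v_i}/Z$. This entropy is at most $\log N$. The consequences follow from Jensen's inequality and $Z\ge e^{\max_i v_i}$.

(2) We have $\partial u/\partial v_i=\pi_i(1+v_i-u)$, which is positive at a maximal coordinate. Raising the cap moves only maximal coordinates.

(3) Let $X$ be $M/N$ times the number of nonzero values. Then $u\ge hX/(1+X)$, $\mathbb EX=J$ and $\operatorname{Var}X\le JM/N\le J$. By Cauchy–Schwarz,
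$$\mathbb E\frac X{1+X}\ge\frac{J^2}{\mathbb E[X(1+X)]}\ge\frac J{J+2}.\qquad\square$$

**Lemma 5 (Smoothness).** *Suppose producer $i$ is paid $\mathbb E_tr_i(v_t)$.*

1. *If $\mathrm{Dev}-\sum_ir_i(v)\ge\lambda u^*-\mu u$ for all $v,v^*$, then every $\varepsilon$-CCE has $\mu\,\mathbb EW\ge\lambda\,\mathrm{OPT}-N\varepsilon$.*
2. *Suppose $r_i\ge0$ and $\sum_ir_i(v)\le Bu$ always, and $\mathrm{Dev}\ge u^*/K$ whenever $u<au^*$. Then every $\varepsilon$-CCE has $(BK+1/a)\,\mathbb EW\ge\mathrm{OPT}-KN\varepsilon$.*

*Proof.* For (1), let $v^*$ come from an optimal profile, and average over tasks and the equilibrium. The left side becomes the total gain from $N$ unilateral deviations, which is at most $N\varepsilon$. In (2), $\mathrm{Dev}\ge(u^*-u/a)/K$ holds for all $v,v^*$, so (1) applies. $\square$

**Proof of Theorem 1.** *Upper bound.* Weighted winrates sum to $u$, and
$$\mathrm{Dev}\ge\frac{\sum_iv_i^*e^{v_i^*}}{Z+Z^*}=\frac{u^*}{1+Z/Z^*}.$$
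Fix $a\in(0,1]$ and suppose $u<au^*$. Lemma 4 gives $Z\le Ne^{au^*}$. From $Z^*\ge N$ we get $Z/Z^*\le e^{aL}$. From $Z^*\ge\max\{N,e^{u^*}\}\ge N^{1-a}e^{au^*}$ we get $Z/Z^*\le N^a$. Apply Lemma 5(2) with $B=1$ and $K=1+M^a$, and minimize over $a$.

*Lower bound.* Let $M$ be large, $J=\log\ell$ and $y=\log(J^2\ell)<\ell$. Each producer has an old and a new model. A task is an outcome of the following experiment.

- The old values are independent. Each is $\ell$ with probability $J/M$, is $y$ with probability $1/J$, and is 0 otherwise.
- The new values are independent of the old ones. With probability $1/J$ they all equal $y$. Otherwise each is independently $\ell$ with probability $J/(M(1-1/J))$, and 0 otherwise.

A single new value has the same distribution as an old value. A unilateral switch from the old profile therefore preserves the distribution of the whole value vector, and the old profile is an equilibrium of every leaderboard. By Lemma 4(3), the new profile has welfare at least $(1-1/J)\ell J/(J+2)=(1-o(1))\ell$.

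In the old profile, let $n_\ell$ and $n_y$ count the values $\ell$ and $y$. Chebyshev's inequality gives $\Pr[n_y<N/(2J)]\le4J/M$. Outside this event, the user picks a value $\ell$ with probability at most
$$\frac{n_\ell M}{n_ye^y}\le\frac{2n_\ell M}{NJ\ell}.$$
The right side has expectation $2/\ell$. Hence $W\le y+2+4J\ell/M=(1+o(1))\log\ell$. $\square$

## B Proofs for Section 5

**Lemma 6 (Interpolation).** *Let $\tau>0$, $d\ge1$ and $p_j=\tau(1-\cos(j\pi/d))/2$ for $0\le j\le d$.*

1. *There are weights $\gamma_j$ with $\sum_j|\gamma_j|=2d^2/\tau$ such that $P'(0)=\sum_j\gamma_jP(p_j)$ whenever $\deg P\le d$.*
2. *For $s>\tau$, there are weights $\zeta_j$ with $\sum_j|\zeta_j|=T_d(2s/\tau-1)$ such that $P(s)=\sum_j\zeta_jP(p_j)$ whenever $\deg P\le d$.*

*Proof.* Use Lagrange interpolation at the $p_j$. By the product formula, the derivatives of the basis polynomials at the left endpoint alternate in sign, and so do their values at $s$. The polynomial $T_d(1-2p/\tau)$ equals $(-1)^j$ at $p_j$. Substituting it for $P$, and using $T_d'(1)=d^2$, gives both sums. $\square$

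**Two-model markets.** We specify a market by a list of types $(\omega,h,p,q)$. A type is drawn with probability $\omega/\Omega$, where $\Omega$ is the total weight. Given the type, all $2N$ values are independent and lie in $\{0,h\}$. Each old model has value $h$ with probability $p$, and each new model with probability $q$. A task consists of the type and these values.

Fix a producer $i$, a battle, and a statistic $\varphi\in[0,1]$ of its outcome. Let
$$D(h,p)=\mathbb E[\varphi\text{ when }v_i=h]-\mathbb E[\varphi\text{ when }v_i=0],$$
where each rival independently has value $h$ with probability $p$, and 0 otherwise. When $i$ alone switches to its new model, $\mathbb E\varphi$ changes by
$$\frac1\Omega\sum_{\text{types}}\omega\,(q-p)\,D(h,p).\tag{1}$$

For a battle of width $k$,
$$D(h,p)=\mathbb E\,\psi(\xi_1,\dots,\xi_{k-1}),\qquad|\psi|\le1,\tag{2}$$
where the $\xi_j$ are independent Bernoulli$(p)$ bits and $\psi$ does not depend on $p$. To see this, run the battle twice with the same coins, once for each value of $v_i$. Read the values of newly queried rivals from a common stream of bits. The first $k-1$ bits and the coins determine whether $i$ is queried. If it is not, the two runs agree. If it is, each run reads at most $k-1$ bits. In particular, $D(h,\cdot)$ is a polynomial of degree at most $k-1$.

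**Proof of Lemma 1.** For $\tau\le1/2$, take $p_j,\gamma_j$ from Lemma 6. Let $\mathcal B(d,\tau)$ be the market with a main type $(1,L,0,1/M)$ and the types
$$\left(|\gamma_j|/M,\ L,\ p_j,\ (1-\operatorname{sign}\gamma_j)\,p_j\right),\qquad 1\le j\le d.$$
The old profile earns nothing on the main type. By Lemma 4(3), the new profile earns at least $L/3$ there. Thus
$$W_{\rm old}\le\frac{2d^2L}{\tau M\Omega},\qquad\mathrm{OPT}\ge\frac L{3\Omega}.\tag{3}$$
The change (1) equals
$$\frac1{M\Omega}\Big(D(L,0)-\sum_j\gamma_jp_jD(L,p_j)\Big).\tag{4}$$

Take $d=k$ and $\tau=1/2$. Lemma 6, applied to $P(p)=pD(L,p)$, shows that (4) is zero. No width-$k$ distribution changes, so the old profile is an equilibrium. The welfare bound follows from (3). $\square$

**Proof of Lemma 2.** Write $\eta=m\delta\in[1/d^2,1]$ and $f(x)=g(y)\,y/x$. The numerator of $g$ vanishes at $y=-\eta$, so $g$ is a polynomial of degree $d-1$. Also $y/x=\sum_{j=0}^{m-1}(1-x)^j$. This gives the degree bound.

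By convexity of $T_d$ on $[1,\infty)$, we have $T_d(1+2\eta)\ge1+2\eta d^2\ge3$. Hence $(y+\eta)g(y)\in[1/2,1]$ for $y\in[0,1]$. Equivalently, $(x+\delta mx/y)f(x)\in[1/2,1]$. Since $1-mx\le(1-x)^m\le1/(1+mx)$, we have $1\le mx/y\le1+mx$. Therefore
$$x+\delta\le x+\delta mx/y\le2x+\delta,$$
which proves the bounds on $f$.

Split the samples into $d-1$ blocks of size $m$ and one of size $m-1$. Each of the former gives an unbiased estimate of $y$ in $[0,1]$, and products of these estimate powers of $y$. The last block gives an unbiased estimate of $y/x$ in $[0,m]$.

The coefficients of $T_d(1-2y)$ alternate in sign, so their absolute values sum to $T_d(3)\le6^d$. The absolute coefficients of $(y^r-(-\eta)^r)/(y+\eta)$ sum to at most $r$. Those of $g$ thus sum to at most $d\,6^d/4$, which bounds the estimate as claimed. $\square$

**Proof of Lemma 3.** We check the conditions of Lemma 5(2). Scores are nonnegative. Note that $N\delta\ge1$, and that $M=N$ if any value exceeds $\ell$.

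*Total score.* Since $w_i\le1$, we have $N(x_i+\delta)\ge\sum_jw_j$. The first terms of the scores therefore sum to at most $u(\bar v)\le u$, by Lemma 4(2).

If $s\ge1$ models exceed level $\theta$, their integrands, including the factor $1/N$, sum to at most $s/(s-1+N\delta)\le1$. The second terms therefore sum to at most $\max\{0,\max_iv_i-\ell\}\le u$, by Lemma 4(1). We may take $B=2$.

*Deviations.* Fix $a\in(0,1]$ and suppose $u<(a/4)u^*$. Let $b=\max_iv_i^*\ge u^*$.

First suppose $b\le4\ell$. Then $u<a\ell$, so $Z\le NM^a$ and $x_i\le2M^a/M$. With $\bar v_i^*=\min\{v_i^*,\ell\}$,
$$\mathrm{Dev}\ge\frac{\frac1N\sum_i\bar v_i^*e^{\bar v_i^*}}{4(2M^a+M\delta)}.$$
If $b\le\ell$, the numerator is at least $u^*$ because $Z^*\ge N$. Otherwise $M=N$, and the largest term alone contributes $\ell\ge u^*/4$.

Now suppose $b>4\ell$. Then $M=N$ and $\max_jv_j\le u+\ell<b/2$. The producer deviating to $b$ has no rivals at levels between $b/2>\ell$ and $b$. Hence
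$$\mathrm{Dev}\ge\frac{b\,f(0)}{2N}\ge\frac{u^*}{8M\delta}.$$

In both cases $\mathrm{Dev}\ge u^*/K$ with $K=16(2M^a+M\delta)$. Lemma 5(2) gives $\mathbb EW\ge\mathrm{OPT}/(2K+4/a)-N\varepsilon/2$. Finally, $2K+4/a\le32M\delta+64(M^a+1/a)$, and we minimize over $a$. $\square$

**Proof of Theorem 2.** Lemma 1 gives the first lower bound. Theorem 1 gives the second for large $M$, and $\rho(k)\ge1$ gives it for bounded $M$. For the upper bound, use Lemma 3 with $m=1$, $d=k$ and $\delta=\max\{1/k^2,1/M\}$. Then $32M\delta\le32M/k^2+16\Lambda(M)$. $\square$

**Proof of Theorem 3.** Label each menu by $o=1,\dots,\lceil M\rceil$. A type is now a vector $z\in[0,1]^{\lceil M\rceil}$. Given $z$, all values are independent. Each producer's model $o$ has value $L$ with probability $z_o$, and 0 otherwise. Any statistic of at most $k$ values has conditional expectation $G(z)$ for a polynomial $G$ of degree at most $k$. We construct type distributions that agree on all such $G$.

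Markov's inequality states that $\|P'\|\le2k^2\|P\|$ in the supremum norm on $[0,1]$ when $\deg P\le k$. Extracting the coefficient of $p^r$ is therefore a functional of norm at most $(2k^2)^r/r!$ on these polynomials. By finite-dimensional duality, it equals $\sum_p\nu_r(p)P(p)$ for finitely supported weights on $[0,1]$ with $\sum_p|\nu_r(p)|\le(2k^2)^r/r!$.

Let the angles $\Theta_o$ be independent and uniform on $\{2\pi j/(2k+1):0\le j\le 2k\}$. Put $\xi_o=(1+\cos\Theta_o)/2$. Expanding in complex exponentials shows that, for $1\le r\le k$,
$$\mathbb E[\cos(r\Theta_o)\,\xi_o^s]=0\quad(0\le s<r),\qquad\mathbb E[\cos(r\Theta_o)\,\xi_o^r]=4^{-r}.$$
Hence the coefficient of $p^r$ in $4^r\,\mathbb E[\cos(r\Theta_o)G(p\xi)]$ is the coefficient of the monomial $z_o^r$ in $G$. With $\mathbf e_o$ the $o$th unit vector, it follows that
$$G(\mathbf e_o/M)-G(0)=\sum_{r=1}^k(4/M)^r\sum_p\nu_r(p)\,\mathbb E[\cos(r\Theta_o)G(p\xi)].\tag{5}$$

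Market $o$ has a main type $\mathbf e_o/M$ of weight 1. For each $r$, $p$ and outcome of $\Theta$, it also has the type $p\xi$, with weight
$$(4/M)^r\big(|\nu_r(p)|-\nu_r(p)\cos(r\Theta_o)\big)\Pr[\Theta]\ \ge0.$$
By (5), the weighted sum of $G$ over all types is
$$G(0)+\sum_{r,p}(4/M)^r|\nu_r(p)|\,\mathbb EG(p\xi),$$
which does not depend on $o$. Taking $G=1$ shows that the total weight $\Omega$ is common to all markets and that $\Omega\le e^{8k^2/M}\le1+16k^2/M$. The markets therefore generate the same data.

In market $o$, we have $\mathrm{OPT}\ge L/(3\Omega)$ by Lemma 4(3). A task with $X$ successes has utility at most $L\min\{1,Xe^L/N\}\le LXM/N$. If $n_o$ producers pick model $o$, expected utility on the main type is thus at most $Ln_o/N$. Under any distribution over profiles, some $o$ has $\mathbb En_o\le N/M$. In that market,
$$\mathbb EW\le\frac L\Omega\cdot\frac{1+16k^2}M\le\frac{51k^2}M\,\mathrm{OPT}.\qquad\square$$

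## C Proofs for Section 6

**Proof of Theorem 4, lower bound.** A battle of width $2k$ can simulate a $k$-vote battle. Let $\tau=1-(k+1)^{-2}$, and define $h_{\max}$ by $\tanh(h_{\max}/2)=\tau$. Then $h_{\max}\le3\log(k+1)$. If $L\le h_{\max}$, Lemma 1 at width $2k$ already gives the required order. Assume $L>h_{\max}$.

When all rivals have value 0, a model of value $h$ wins a vote with probability $(1+\tanh(h/2))/2$. So $D(h,0)$ is a polynomial of degree at most $k$ in $\tanh(h/2)$. Lemma 6(2) gives heights $h_r\in[0,h_{\max}]$ and weights $\zeta_r$, independent of the statistic, such that
$$D(L,0)=\sum_r\zeta_rD(h_r,0),\qquad\sum_r|\zeta_r|\le T_k(1+2/k^2)\le\cosh2<4.$$
Here we used $2/\tau-1\le1+2/k^2\le\cosh(2/k)$.

Take $p_j,\gamma_j$ from Lemma 6(1) with degree $2k$ on $[0,1/2]$, so that $\sum_j|\gamma_j|=16k^2$. Consider the two-model market with main type $(1,L,0,1/M)$ and the types
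$$\left(|\zeta_r\gamma_j|/M,\ h_r,\ p_j,\ (1-\operatorname{sign}(\zeta_r\gamma_j))\,p_j\right).$$
The change (1) is proportional to
$$D(L,0)-\sum_r\zeta_r\sum_j\gamma_jp_jD(h_r,p_j)=D(L,0)-\sum_r\zeta_rD(h_r,0)=0.$$
The old profile is therefore an equilibrium. Its welfare is at most $64k^2h_{\max}/(M\Omega)$, while $\mathrm{OPT}\ge L/(3\Omega)$. The ratio is at least $ML/(576k^2\log(k+1))$. $\square$

**Proof of Theorem 4, upper bound.** In this proof let
$$x_i=\frac1{N-1}\sum_{j\ne i}\sigma(v_j-v_i)$$
be model $i$'s loss rate on the task. Votes against $k$ independently chosen rivals are independent Bernoulli$(x_i)$ variables. Hence $r_i=F(x_i)/N$ defines a $k$-vote leaderboard for every polynomial $F$ of degree at most $k$.

First let $k\ge4$. Put $d=\lfloor k/2\rfloor$, $\delta=1/d^2$ and $\kappa=\log(1/\delta)$. Take $f$ from Lemma 2 with $m=1$, and set
$$F(x)=1-2x+(1-2x)^2\big(f(x)+\kappa\delta f(x)^2\big),\qquad\alpha=\frac\kappa{\delta ML}.$$
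The degree of $F$ is at most $2d\le k$. The hypothesis on $k$ gives $N\delta\ge1$ and $\alpha\le1/L$.

*Step 1: the total score is at most $31u$.* The terms $1-2x_i$ sum to zero. Since $\sigma(z)\ge\frac12\min\{1,e^z\}$,
$$N(x_i+\delta)\ \ge\ N\delta+\frac12\sum_{j\ne i}\min\{1,e^{v_j-v_i}\}\ \ge\ \frac12\sum_j\min\{1,e^{v_j-v_i}\}.\tag{6}$$

Consider $A=\frac1N\sum_i(1-2x_i)^2f(x_i)$. If $v_i<\log2$, then $x_i\ge1/3$ and $f(x_i)\le3$. Also, $1-2x_i$ is the average of $\tanh((v_i-v_j)/2)$ over rivals $j$. Thus $(1-2x_i)^2\le|1-2x_i|$ is at most the average of $(v_i+v_j)/2$. By Lemma 4(1), these indices contribute at most $3u$ to $A$.

For the other indices, sort all values increasingly and let $S_i=N+\sum_{j\le i}(e^{v_j}-1)$. If $v_i\ge\log2$, then (6) gives
$$\frac{f(x_i)}N\le\frac{2e^{v_i}}{S_i}\le\frac{4(S_i-S_{i-1})}{S_i}\le4\log\frac{S_i}{S_{i-1}}.$$
These terms sum to at most $4\log(Z/N)\le4u$. Hence $A\le7u$.

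It remains to bound the terms containing $f^2$. Let $H=\{i:v_i\ge\kappa/2\}$. For $i\notin H$ we have $x_i\ge\sqrt\delta/2$, so $\kappa\delta f(x_i)\le2\kappa e^{-\kappa/2}\le2$. These indices contribute at most $2A\le14u$.

Put $Y=\frac1N\sum_{i\in H}\delta f(x_i)^2$ and $Z_H=\sum_{i\in H}e^{v_i}$. By (6), the model ranked $s$th from the top has $N(x_i+\delta)\ge N\delta+(s-1)/2$. Therefore
$$Y\le\sum_{s\ge1}\frac{N\delta}{(N\delta+(s-1)/2)^2}\le\frac1{N\delta}+2\le3.$$
For $i\in H$, (6) also gives $N(x_i+\delta)\ge(Z-Z_H)/(2e^{v_i})$. Together with $\delta f\le1$, this yields $Y(Z-Z_H)\le2Z_H$. Adding $YZ_H\le3Z_H$ gives $Y\le5Z_H/Z$. Since $u\ge(\kappa/2)Z_H/Z$, the indices in $H$ contribute at most $\kappa Y\le10u$. The total is at most $7u+14u+10u=31u$.

*Step 2: $\mathrm{Dev}\ge c\alpha u^*-2u$, with $c=1/3136$.* Fix $i$, let $z=v_i^*$, and let $x$ be its loss rate against $v_{-i}$. The rivals' average value is at most $2u$, and $\tanh$ is 1-Lipschitz. Hence
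$$1-2x\ge\tanh(z/2)-u\ge\tfrac13\min\{z,1\}-u.\tag{7}$$
The other terms of $F$ are nonnegative. If $u\ge1$, the claim follows from $\alpha u^*\le1$.

Suppose $u<1$. We show that
$$F(x)\ge c\,\alpha z\min\{e^z,M\}-u.\tag{8}$$
Note that $\alpha z\le z/L\le\min\{z,1\}$, because $L\ge1$. For $z<4$, (8) follows from (7) and $ce^4\le1/3$.

For $z\ge4$, Lemma 4(1) gives $x\le2e^{u-z}\le6e^{-z}<1/4$. Thus $(1-2x)^2\ge1/4$ and $f(x)\ge\min\{e^z,1/\delta\}/28$. If $z\le\kappa$, the term containing $f$ is at least $e^z/112\ge c\alpha ze^z$. If $z>\kappa$, the term containing $f^2$ is at least $c\kappa/\delta=c\alpha ML\ge c\alpha zM$. This proves (8).

Each choice probability under $v^*$ is at most $\min\{e^{v_i^*},N\}/N=\min\{e^{v_i^*},M\}/N$. Averaging (8) over $i$ therefore gives $\mathrm{Dev}\ge c\alpha u^*-u$.

Lemma 5(1) now bounds the price of anarchy by $33/(c\alpha)=O(ML/(k^2\log(k+1)))$.

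For $k\le3$, take $F(x)=1-2x$, which is pairwise winrate up to an affine change, and take $\alpha=1/(ML)$. Scores sum to zero, and (7) implies (8) directly. The price of anarchy is $O(ML)$. $\square$

**Proof of Theorem 5.** (1) Use the market $\mathcal B(d,\tau)$ with $\tau=d/(200k)$. Then $\Omega\le1+400kd/M\le2$, and (3) gives both welfare bounds.

If $d=k$, the change (4) is zero. Otherwise $d\ge\log n$. Write $D(L,p)=Q(p)+R(p)$, where $Q$ is the Taylor polynomial of degree $d-1$ at 0. By (2), the $d$th derivative of $D(L,\cdot)$, divided by $d!$, is a sum of $\binom{k-1}d$ expected $d$-fold differences of $\psi$. Each is at most $2^d$ in absolute value. For $0\le p\le\tau$,
$$|R(p)|\le\binom{k-1}d(2\tau)^d\le(e/100)^d.$$
The polynomial $Q$ contributes zero to (4), and $R(0)=0$. So (4) has absolute value at most
$$2d^2(e/100)^d\le e^{-2d}\le n^{-2}.$$
This holds for every battle and every statistic in $[0,1]$. A deviation therefore changes the outcome of any battle by at most $n^{-2}$ in total variation. Coupling the battles one at a time bounds the change in the whole record, and hence in expected payment, by $1/n$.

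(2) Let
$$d'=\max\{1,\lfloor d/8\rfloor\},\qquad m=\min\{\lfloor k/d'\rfloor,\lfloor M\rfloor\},\qquad\delta=\max\{1/(md'^2),1/M\}.$$
These parameters satisfy Lemmas 2 and 3, with $md'\le k$, $M\delta=O(1+M/(kd))$ and $6^{d'}\le6n^{1/4}$.

By Lemma 2 and $k\le N$, one battle gives an unbiased estimate of a producer's Chebyshev score of absolute value at most $2Ln^{1/4}$. Average $\lfloor n/N\rfloor$ such estimates for each producer. The expected absolute error is at most $3L\sqrt N\,n^{-1/4}$.

The true score lies in $[0,2L]$, by the proof of Lemma 3. Clip the average to this interval, which cannot increase its error, and pay the result divided by $2L$. A $(1/n)$-CCE of this game is an $\varepsilon$-CCE under the exact Chebyshev score, with
$$\varepsilon=2L/n+6L\sqrt N\,n^{-1/4}\le8L\sqrt N\,n^{-1/4}.$$
Lemma 3 gives the stated bound. $\square$
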